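\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,natbib,booktabs,geometry,times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\DReg}{\text{D-Reg}(T)}
\newcommand{\avg}{u_{\text{avg}}(T)}
\newcommand{\SAOL}{\mathrm{SAOL}^{\mathcal{H}}}

\title{Equal Share from Conserved Wealth:\\ Short Proofs for Learning Multiplayer Symmetric Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main guarantee of Ge, Wang, Li and Jin for multiplayer symmetric zero-sum games: against opponents with variation budget $V_T$, the algorithm $\SAOL$ earns the average payoff of the dynamic oracle, and hence an equal share, up to an error $\tilde O((V_T/T)^{1/3})$. The existing proof invokes a regret theorem for all time intervals. We give a complete proof of about one page, for the same algorithm, that uses a single block length and the fact that the algorithm conserves a total wealth. The resulting bound is slightly stronger. The same argument gives a parameter-free learner with no Hedge subroutine and no $\log T$ factor. Finally, we derive both matching lower bounds from one game, with constants independent of the number of players.
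\end{abstract}

\section{Introduction}

A participant in a symmetric zero-sum game, such as Poker or Mahjong with random seating, may reasonably hope to break even. With two players, an equilibrium strategy guarantees this. With three or more it does not. \citet{ge2025} call the break-even payoff an \emph{equal share}, and show that it can be approached when the opponents use a common strategy that drifts slowly.

Their main theorem concerns the Strongly Adaptive Online Learner of \citet{daniely2015} run over Hedge, denoted $\SAOL$. Suppose there are $A$ actions and $T$ rounds, and the learner's expected payoff function has total variation at most $V_T\in[1,T]$. The theorem says that, with probability at least $1-\delta$, her average payoff satisfies
\begin{equation}\label{eq:source}
\avg\ \ge\ u^\dagger-CV_T^{1/3}T^{-1/3}\Big(\sqrt{\log(A/\delta)}+\log T\Big),
\end{equation}
where $u^\dagger\ge0$ is the average payoff of a best response in every round and $C$ is an absolute constant.

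Written out in full, the known proof makes a detour. It bounds the regret on dyadic intervals, extends the bound to all intervals by a geometric covering argument, and then applies the result to one partition of time into equal blocks. This raises a first question:
\begin{center}
\textbf{How much of \emph{strong adaptivity} does equal share need?}
\end{center}

The rate in \eqref{eq:source} comes with a matching lower bound, proved by a relative-entropy computation for the payoff vectors of the three-player majority game. With $n$ players, the learner sees $n-1$ samples of the opponents' strategy per round, so that computation does not give a constant independent of $n$. This raises a second question:
\begin{center}
\textbf{Is there one \emph{simple hard game} that works for every number of players?}
\end{center}

Our contributions are as follows.

1. We prove \eqref{eq:source} for $\SAOL$ directly from its update rule (Theorem~\ref{thm:saol}). The block length is a free parameter of the analysis, so we take it to be a power of two. Every block then already has its own account in the algorithm, and one inequality, that the accounts hold at most $2T$ in total, controls all blocks together. The only results quoted are Hoeffding's lemma and the Azuma--Hoeffding inequality.

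2. We show that the inner Hedge layer can be removed as well. The same argument then gives the error $O((V_T\log A/T)^{1/3})$, for a learner that knows none of $V_T$, $T$ and $\delta$ (Theorem~\ref{thm:pooled}).

3. We prove both lower bounds of \citet{ge2025}, for all $n\ge3$ and $A\ge2$, from a game whose expected payoff is a product of two explicit factors (Theorems~\ref{thm:lower1} and~\ref{thm:lower2}).

\subsection{Related work}

\paragraph{Equal share in symmetric games}
The model, the bound \eqref{eq:source} and the statements of the two lower bounds are due to \citet{ge2025}. They also analyze Hedge against fixed opponents and behavior cloning against drifting ones. Those two proofs already take a few lines, and we do not revisit them.

\paragraph{From interval regret to dynamic regret}
Cutting time into blocks to trade regret against drift, and using independent random blocks for lower bounds, are ideas we take from \citet{besbes2014,besbes2015}. The closest earlier work is \citet{zhang2018}, who combine blocks with strong adaptivity and observe that SAOL has dynamic regret $O(V_T^{1/3}T^{2/3}\log^{2/3}T)$ when $V_T\ge1$. That route, which \citet{ge2025} also follow, is the simplest earlier proof of \eqref{eq:source} that we know. \citet{wang2026} study what interval guarantees alone imply about dynamic regret. Other algorithms adapt to an unknown budget, up to logarithmic factors, through sleeping experts \citep{wei2016} or look-back window selection \citep{huang2023}.

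\paragraph{Multiplicative updates}
None of the one-step estimates below is new. The Hedge estimate is classical \citep{freund1997,cesa2006}, and the logarithmic inequality is the one used for Prod \citep{cesa2007}. The conservation identity underlies Lemma~1 of \citet{daniely2015}, who follow \citet{blum2007}. Our second algorithm combines Prod with several learning rates \citep{gaillard2014,koolen2015} and a periodic form of weight sharing \citep{herbster1998}; see \citet{neuteboom2022} for a related adaptation of Squint. For the upper bounds, our contribution is the shorter path from these estimates to the theorem.

\section{Preliminaries}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$, and $\Delta(\cA)$ for the set of distributions on $\cA$. A function $f:\cA\to\mathbb{R}$ is extended to $\Delta(\cA)$ by $f(x)=\sum_a x(a)f(a)$. Logarithms are natural, and the powers of two are $1,2,4,\dots$. Throughout, $n\ge3$, $A=|\cA|\ge2$, $V_T\in[1,T]$ and $\delta\in(0,1)$.

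\subsection{Symmetric games and equal share}

\paragraph{Learning protocol}
An $n$-player game with payoffs $U_i:\cA^n\to[-1,1]$ is \emph{zero-sum} if $\sum_iU_i=0$. It is \emph{symmetric} if permuting the players' actions permutes their payoffs in the same way. The learner is player~1 and knows $U_1$. In round $t$ she uses a strategy $x^t\in\Delta(\cA)$. The opponents draw their actions $a^t_{-1}$ independently from a common \emph{meta-strategy} $y^t$, and she observes these actions. Her realized and expected payoff functions are
\[
g^t:=U_1(\cdot,a^t_{-1}),\qquad u^t:=U_1\big(\cdot,(y^t)^{\otimes n-1}\big)=\bbE[g^t\mid\cF_t],
\]
where $\cF_t$ is generated by the earlier rounds together with $x^t$ and $y^t$.

\paragraph{Variation budget}
The class $\cG(n,A,V_T)$ consists of the symmetric zero-sum games, paired with meta-strategy sequences, for which $\sum_{t<T}\|u^{t+1}-u^t\|_\infty\le V_T$. In the upper bounds, $y^t$ may depend on earlier rounds, provided the budget always holds. The lower bounds use deterministic sequences.

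\paragraph{Equal share and dynamic regret}
Define
\[
\avg:=\frac1T\sum_{t=1}^Tu^t(x^t),\qquad u^\dagger:=\frac1T\sum_{t=1}^T\max_au^t(a),\qquad \DReg:=T\big(u^\dagger-\avg\big)\le2T.
\]
If all players use $y^t$, their expected payoffs are equal and sum to zero. Thus $u^t(y^t)=0$ and $u^\dagger\ge0$, so small dynamic regret gives an approximate equal share.

\subsection{Learning with accounts}\label{sec:accounts}

\paragraph{The wealth rule}
An \emph{account} $i$ has a wealth $w_i>0$ and a fixed stake $\lambda_i\in(0,1/4]$. In round $t$ some accounts are active, and each of these recommends a strategy $p_i^t$. The learner averages the recommendations and, after observing $g^t$, updates each active account:
\begin{equation}\label{eq:rule}
x^t=\frac{\sum_{i\text{ active}}\lambda_iw_i\,p_i^t}{\sum_{i\text{ active}}\lambda_iw_i},
\qquad
w_i'=w_i\Big(1+\lambda_i\big(g^t(p_i^t)-g^t(x^t)\big)\Big).
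\end{equation}
Inactive accounts keep their wealth.

\paragraph{The algorithm $\SAOL$}
There is one account for each interval $I=\{jm,\dots,(j+1)m-1\}$, where $m$ is a power of two and $j\ge1$. It has initial wealth $1$ and stake $\min\{1/4,\,1/(2\sqrt m)\}$, and it is active during $I$. Its recommendations come from Hedge: they start from the uniform distribution and follow
\[
p_I^{t+1}(a)\propto p_I^t(a)\,e^{\theta g^t(a)},\qquad\theta=\sqrt{2\log A/m}.
\]
This is Algorithm~1 of \citet{daniely2015} for the losses $(1-g^t)/2$. Their rate $\eta_I$ is $2\lambda_I$, and their weight is $\eta_Iw_I$.\footnote{They sample an interval in proportion to its weight and measure losses in expectation over this choice. Our $x^t$ is the distribution of the resulting action.}

\section{Sufficiency of One Block Length}\label{sec:tools}

The upper bounds rest on two facts. The first says that it is enough to compete, in realized payoffs, with one piecewise constant sequence of actions.

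Fix $m\in[T]$. The \emph{$m$-blocks} are the nonempty sets $\{jm,\dots,(j+1)m-1\}\cap[T]$ with $j\ge1$. There are $\lfloor T/m\rfloor$ of them, and they partition $\{m,\dots,T\}$. For $t$ in the block that starts at $s$, let $b^t$ be the maximizer of $u^s$, with ties broken in a fixed order. Put
\[
R_m:=\sum_{t=m}^T\big(g^t(b^t)-g^t(x^t)\big).
\]

\begin{proposition}\label{prop:block}
For any learner, any instance in $\cG(n,A,V_T)$ and any fixed $m\in[T]$, with probability at least $1-\delta$,
\[
\DReg\le R_m+4mV_T+\sqrt{8T\log(1/\delta)}.
\]
\end{proposition}

The second says that an account which outperforms the learner must grow, and can do so only at the expense of the other accounts.

\begin{proposition}\label{prop:wealth}
The update \eqref{eq:rule} keeps all wealths positive and preserves their sum. Moreover, every active account satisfies
\begin{equation}\label{eq:prod}
g^t(p_i^t)-g^t(x^t)\le\frac1{\lambda_i}\log\frac{w_i'}{w_i}+4\lambda_i.
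\end{equation}
\end{proposition}

\section{Guarantees against Adaptive Opponents}\label{sec:results}

\subsection{Efficient algorithms}

We begin with the main theorem.

\begin{theorem}\label{thm:saol}
Let $\kappa:=\sqrt{2\log A}+4\log(T/V_T)+10$. For every instance in $\cG(n,A,V_T)$, with probability at least $1-\delta$, $\SAOL$ satisfies
\[
\avg\ge u^\dagger-6\kappa^{2/3}(V_T/T)^{1/3}-\sqrt{8\log(1/\delta)/T}.
\]
In particular, \eqref{eq:source} holds with $C=90$.
\end{theorem}

Compared with \eqref{eq:source}, the logarithm involves $T/V_T$ in place of $T$, and the confidence level appears only in a term of order $T^{-1/2}$. Table~\ref{tab:compare} shows where the proof saves work. Both proofs use the one-step estimates for Hedge and for the wealth rule.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.43\linewidth}p{0.27\linewidth}}
\toprule
Step & \citet{ge2025} with \citet{daniely2015} & This paper\\
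\midrule
Total weight & Induction that counts new intervals in each round & A constant, at most $2T$\\[2pt]
General intervals & Structure of the dyadic family, a covering lemma, and two geometric sums & Not needed\\[2pt]
Drift in a block & Best action in hindsight, by contradiction & Triangle inequality\\[2pt]
Sampling noise & Two martingale bounds and a union bound over actions & One martingale bound\\
\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:source}.}\label{tab:compare}
\end{table}

\paragraph{Removing the inner layer}
The accounts can also recommend pure actions. For every power of two $m\ge\log A$ and every action $a$, open an account $(m,a)$ with initial wealth $1/(2mA)$ and stake $\frac14\sqrt{\log A/m}$. It is active from round $m$ on and always recommends $a$. At the start of each round divisible by $m$, the $A$ accounts $(m,\cdot)$ pool their wealth and divide it equally. The learner follows \eqref{eq:rule}, and plays arbitrarily while no account is active. We call this algorithm \emph{Pooled Prod}. Given $g^t$, round $t$ takes $O(A\log(2t))$ operations.

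\begin{theorem}\label{thm:pooled}
For every instance in $\cG(n,A,V_T)$, with probability at least $1-\delta$, Pooled Prod satisfies
\[
\avg\ge u^\dagger-27\,(V_T\log A/T)^{1/3}-\sqrt{8\log(1/\delta)/T}.
\]
\end{theorem}

\subsection{Matching lower bounds}

Both lower bounds use the following game.

\begin{example}[Jury game]\label{ex:jury}
Let $\cA=\{0,\dots,A-1\}$. Two players have a dispute if exactly one of them plays $0$. That player wins if the other $n-2$ players all play $0$, and loses otherwise. With $z_i:=\mathbb{I}[a_i=0]$, the payoffs are
\[
U_i(a_1,\dots,a_n):=\frac1{n-1}\sum_{j\ne i}(z_i-z_j)\Big(2\prod_{k\ne i,j}z_k-1\Big)\in[-1,1].
\]
The game is symmetric, and it is zero-sum because the summand is antisymmetric in $(i,j)$. For $n=3$ and $A=2$ it is the majority vote game.
\end{example}

\begin{theorem}\label{thm:lower1}
For every learning algorithm, there is a meta-strategy sequence for the jury game, with variation at most $V_T$, such that $\bbE[\avg]\le u^\dagger-(V_T/T)^{1/3}/68$.
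\end{theorem}

\begin{theorem}\label{thm:lower2}
For every learning algorithm, there is a meta-strategy sequence for the jury game, with variation at most $V_T$, such that $\bbE[\avg]\le-V_T/(2T)$.
\end{theorem}

The unanimity rule is what makes Theorem~\ref{thm:lower1} uniform in $n$. The verdict is close to a fair coin when each opponent deviates from action $0$ with probability of order $1/n$. In that regime the learner sees only $O(1)$ deviations per round on average.

\section{Conclusion}

The equal share guarantee for $\SAOL$ follows from conservation of wealth at a single dyadic scale, without any regret bound for general intervals. The same argument covers a learner with no subroutine. By Theorems~\ref{thm:pooled} and~\ref{thm:lower1}, for a fixed number of actions this learner attains the optimal expected error $\Theta((V_T/T)^{1/3})$, uniformly in the number of players and without knowing $V_T$.

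\appendix

\section{Extended Preliminaries}

We use two textbook inequalities \citep[Appendix~A]{cesa2006}.

\paragraph{Hoeffding's lemma}
If $X\in[-1,1]$, then $\log\bbE e^{\theta X}\le\theta\,\bbE X+\theta^2/2$ for all real $\theta$.

\paragraph{Azuma--Hoeffding inequality}
Given a filtration $(\cF_t)$ and at most $T$ random variables $X_t\in[-2,2]$, with $X_t$ measurable with respect to $\cF_{t+1}$, we have $\sum_t(\bbE[X_t\mid\cF_t]-X_t)\le\sqrt{8T\log(1/\delta)}$ with probability at least $1-\delta$.

\section{Proofs for Section~\ref{sec:tools}}

\subsection{Proof of Proposition~\ref{prop:block}}

\begin{proof}
The rounds before $m$ contribute at most $2m\le2mV_T$ to $\DReg$. If $t$ lies in the block that starts at $s$, then $b^t$ maximizes $u^s$, so
\[
\max_au^t(a)-u^t(b^t)\le2\|u^t-u^s\|_\infty.
\]
The norm is at most the variation inside that block, so these terms sum to at most $2mV_T$. Hence
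\[
\DReg\le4mV_T+\sum_{t=m}^T\big(u^t(b^t)-u^t(x^t)\big).
\]
Both $b^t$ and $x^t$ are $\cF_t$-measurable, so the last summand equals $\bbE[X_t\mid\cF_t]$ for $X_t:=g^t(b^t)-g^t(x^t)\in[-2,2]$. Since $\sum_{t=m}^TX_t=R_m$, the Azuma--Hoeffding inequality gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wealth}}

\begin{proof}
Let $r_i:=g^t(p_i^t)-g^t(x^t)\in[-2,2]$. The total wealth changes by $\sum_{i\text{ active}}\lambda_iw_ir_i$, which is zero by the definition of $x^t$ and the linearity of $g^t$. Since $|\lambda_ir_i|\le1/2$, wealths stay positive. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\log(w_i'/w_i)\ge\lambda_ir_i-4\lambda_i^2$, which is \eqref{eq:prod}.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

Section~\ref{app:upper} proves the upper bounds and Section~\ref{app:lower} proves the lower bounds.

\subsection{Guarantees for efficient algorithms}\label{app:upper}

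\subsubsection{Proof of Theorem~\ref{thm:saol}}

\begin{proof}
Only $\sum_{k\ge0}\lfloor T/2^k\rfloor\le2T$ accounts become active by round $T$, and each starts with wealth $1$. By Proposition~\ref{prop:wealth}, their wealths $W_I$ after round $T$ satisfy
\begin{equation}\label{eq:total}
\sum_IW_I\le2T.
\end{equation}

Fix a power of two $m\le T/V_T$. Each $m$-block $I$ is the set of active rounds, up to $T$, of one account, which we also call $I$. Its stake $\lambda$ lies between $1/(4\sqrt m)$ and $1/(2\sqrt m)$. Let $b$ be the common value of $b^t$ on $I$. Hoeffding's lemma, applied to the normalizing constant of Hedge, gives
\[
g^t(b)-g^t(p_I^t)\le\frac1\theta\log\frac{p_I^{t+1}(b)}{p_I^t(b)}+\frac\theta2.
\]
Add \eqref{eq:prod} and sum over $t\in I$. Both logarithms telescope: $p_I^t(b)$ goes from $1/A$ to at most $1$, and the wealth goes from $1$ to $W_I$. Therefore
\begin{align*}
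\sum_{t\in I}\big(g^t(b)-g^t(x^t)\big)
&\le\frac{\log A}\theta+\frac{m\theta}2+\frac{\log W_I}\lambda+4\lambda m\\
&\le\sqrt m\Big(\sqrt{2\log A}+4\log m+\frac{4W_I}m+2\Big),
\end{align*}
where we used $\log W_I\le\log m+W_I/m$. Summing over the at most $T/m$ blocks and applying \eqref{eq:total} yields
\[
R_m\le\frac T{\sqrt m}\Big(\sqrt{2\log A}+4\log m+10\Big)\le\frac{\kappa T}{\sqrt m}.
\]

It remains to choose $m$. With $M:=(\kappa T/V_T)^{2/3}\ge1$, the theorem asserts that
\[
\DReg\le6MV_T+\sqrt{8T\log(1/\delta)}.
\]
If $M>T/V_T$, this follows from $\DReg\le2T$. Otherwise take the power of two with $m\le M<2m$. Then $R_m+4mV_T\le(\sqrt2+4)MV_T$, and Proposition~\ref{prop:block} proves the assertion.

To obtain \eqref{eq:source} with $C=90$, use $T^{-1/2}\le(V_T/T)^{1/3}$ and $\kappa^{2/3}\le\kappa\le14\big(\sqrt{\log(A/\delta)}+\log T\big)$. The last inequality holds because $A\ge2$.
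\end{proof}

Hedge enters only through its regret on a block, here $\sqrt{2m\log A}$. Any other tuning with regret $O(\sqrt{m\log A})$ gives the theorem with different constants.

\subsubsection{Proof of Theorem~\ref{thm:pooled}}

\begin{proof}
Write $L:=\log A$. The initial wealths sum to at most $1$, and both pooling and \eqref{eq:rule} preserve the sum. Fix a power of two $m\in[L,T]$, let $\lambda=\frac14\sqrt{L/m}$, and follow the wealth of the account $(m,b^t)$ for $t=m,\dots,T$. It starts at $1/(2mA)$ and ends at most $1$. At each of the $\lfloor T/m\rfloor-1$ changes of block, pooling gives the new account at least a $1/A$ fraction of the old account's wealth. Summing \eqref{eq:prod} therefore gives
\[
R_m\le\frac{\log(2m)+TL/m}\lambda+4\lambda T\le7m+5T\sqrt{L/m},
\]
where we used $\log(2m)\le\sqrt{2m}$ and $L\ge\log2$.

With $M:=(T/V_T)^{2/3}L^{1/3}$, the theorem asserts that $\DReg\le27MV_T+\sqrt{8T\log(1/\delta)}$. If $MV_T\ge T/2$, this follows from $\DReg\le2T$. Otherwise $L<T/V_T$, so $1/2<L\le M<T/2$, and there is a power of two $m\in[M,2M)\subset[L,T]$. For this $m$,
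\[
R_m+4mV_T\le11mV_T+5T\sqrt{L/M}\le22MV_T+5MV_T,
\]
and Proposition~\ref{prop:block} proves the assertion.
\end{proof}

\subsection{Matching lower bounds}\label{app:lower}

Let $d:=n-2\ge1$, and suppose each opponent plays $0$ with probability $q$ and $1$ otherwise. In Example~\ref{ex:jury}, the learner's rival is independent of the $d$ jurors. Her expected payoff is thus
\begin{equation}\label{eq:jury}
u(a)=\big(\mathbb{I}[a=0]-q\big)\big(2q^d-1\big).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:lower1}}

\begin{proof}
We apply Le Cam's two-point method in each round. Set
\[
m:=\lceil(T/V_T)^{2/3}\rceil,\qquad\epsilon:=\frac1{8\sqrt m},\qquad q_\pm:=\Big(\frac{1\pm\epsilon}2\Big)^{1/d}.
\]
Cut $[T]$ into consecutive batches of length $m$, the last possibly shorter. For each batch, draw an independent uniform sign $\sigma$ and use $q=q_\sigma$. By \eqref{eq:jury}, $u^t(a)=\sigma\epsilon(\mathbb{I}[a=0]-q_\sigma)$. Hence $\|u^t\|_\infty\le\epsilon$, and the variation is at most $2\epsilon T/m\le V_T$. Writing $X:=x^t(0)$, the regret in round $t$ is $\epsilon(1-X)$ if $\sigma=+$ and $\epsilon X$ if $\sigma=-$.

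Fix $t$, and condition on the learner's internal randomness and on all earlier batches. Then $X\in[0,1]$ is a function of the $N\le m(n-1)\le2dm$ opponent actions seen so far in the current batch. Let $\bbE_\pm$ denote expectation under the two signs, and let $\Lambda$ be the likelihood ratio of these actions under $+$ relative to $-$. By independence,
\[
\bbE_-[\Lambda^2]=(1+\chi)^N,\qquad\chi:=\frac{(q_+-q_-)^2}{q_-(1-q_-)}.
\]
The convexity of $q\mapsto q^d$ and the bounds $1/4\le q_-^d\le1/2$ give
\[
\epsilon=q_+^d-q_-^d\ge\frac{d(q_+-q_-)}{4q_-},\qquad\frac12\le1-q_-^d\le d(1-q_-).
\]
Thus $\chi\le32\epsilon^2/d$ and $\bbE_-[\Lambda^2]\le e^{64m\epsilon^2}=e$. By the Cauchy--Schwarz inequality,
\[
\bbE_+X-\bbE_-X=\bbE_-\big[(\Lambda-1)(X-\tfrac12)\big]\le\tfrac12\sqrt{e-1}<\tfrac23.
\]
The expected regret in round $t$ is therefore $\frac\epsilon2(1-\bbE_+X+\bbE_-X)\ge\epsilon/6$. Averaging over $t$, some fixed choice of signs gives $u^\dagger-\bbE[\avg]\ge\epsilon/6$. Since $m\le2(T/V_T)^{2/3}$, this is at least $(V_T/T)^{1/3}/68$.
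\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower2}}

\begin{proof}
By \eqref{eq:jury}, the choices $q=1$ and $q=0$ give the payoff functions $-\mathbb{I}[a\ne0]$ and $-\mathbb{I}[a=0]$. Choose between them with a fresh fair coin in each of the first $\lceil V_T\rceil\le T$ rounds, and keep the last choice afterwards. The variation is at most $\lceil V_T\rceil-1\le V_T$. Each of these first rounds has expected payoff $-1/2$, and no round has positive payoff. So some fixed outcome of the coins gives $\bbE[\avg]\le-V_T/(2T)$.
\end{proof}

\end{document}
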